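# Spiking Sparse Recovery With Slow Synapses Almost Always Finds a Local Minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive spiking sparse recovery (A-SSR) network of Zhang, Yu, Zheng and Eldar addresses least squares problems with non-convex penalties. Its convergence theorem promises a critical point, which may be a saddle and need not be sparse. We strengthen this conclusion for every unit-norm dictionary and a class of smooth, strictly concave penalties. For almost every stimulus, if the synaptic time constant exceeds a stimulus-dependent threshold, the firing rates converge from almost every initial state to a strict local minimizer. This minimizer has no more nonzero entries than there are measurements. If the time constant grows slowly to infinity, the threshold need not be known. Some condition on the synapses is necessary: for every fixed time constant, we construct a four-neuron instance that converges to a non-degenerate saddle for an open set of stimuli and initial states.**

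***Index Terms*—Sparse recovery, spiking neural network, non-convex optimization, saddle point.**

## I. Introduction

Sparse recovery (SR) seeks to explain a stimulus by a few atoms of a dictionary. The locally competitive algorithm (LCA) [2] does this with a network of analog neurons. Its spiking version [3] communicates by binary events and returns the answer as a vector of firing rates, which suits low-power hardware.

Most of the theory concerns convex problems. Tang, Lin and Davies [4] proved convergence to the non-negative LASSO solution, when it is unique, for non-negative atoms and under an assumption on inter-spike intervals. Chou, Chung and Lu [5] obtained convergence rates for a related network. To reduce the bias of the $\ell_1$-norm, Zhang, Yu, Zheng and Eldar [1] introduced A-SSR, which uses concave penalties. Their main theorem states that the firing rates converge to a critical point. Du et al. [6] later treated other neuron models and penalties. To our knowledge, no earlier result determines which critical points these networks select.

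The distinction matters because a saddle can have more nonzero entries than there are measurements. Gradient descent avoids strict saddles from almost every starting point [7], and best-response dynamics in regular potential games have a similar property [8]. Two obstacles prevent a direct transfer to A-SSR.

- *Persistent Quantization:* The rounding of spike counts never dies out, and we show that it can stabilize a saddle. Averaging over slow synapses [9] approximates the network by a rate model, but it does not exclude an attractor smaller than the approximation error.
- *Discontinuous Dynamics:* A small change of the state can create or remove a spike, so the stable manifold theorem does not apply.

We prove that, for almost every stimulus, A-SSR with sufficiently slow synapses converges to a strict local minimizer from almost every initial state (Theorem 2). The key estimate compares two spiking trajectories with an error proportional to their distance, however small that distance is. We then show that neither slow synapses nor a generic initial state can simply be dropped from the statement.

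Section II recalls A-SSR. Section III states the main result, and Section IV gives the counterexamples. The proofs of the theorems are in the appendices.

## II. Preliminary of A-SSR

### A. Non-Convex Sparse Recovery

Let $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{M\times N}$ have unit-norm columns, let $s\in\mathbb R^M$ be the stimulus, and let $\lambda>0$. The problem is

$$\min_{a\ge0}\ E(a)=\tfrac12|s-\Phi a|^2+\lambda\sum_i g(a_i).\tag{1}$$

Here $|\cdot|$ is the Euclidean norm, and scalar functions act on vectors entrywise. Put

$$b=\Phi^Ts,\qquad W=\Phi^T\Phi-I,\qquad h(x)=x+\lambda g'(x).$$

Then $W_{ii}=0$ and $\nabla E(a)=h(a)+Wa-b$.

A point $a^*\ge0$ is *critical* if $\nabla E(a^*)\ge0$ and $a^*\cdot\nabla E(a^*)=0$. Let $S$ be its support and

$$H=\Phi_S^T\Phi_S+\lambda\operatorname{diag}g''(a_S^*).$$

The critical point is *non-degenerate* if $H$ is invertible and $\partial_jE(a^*)>0$ for all $j\notin S$. Such a point is a strict local minimizer if $H\succ0$ or $S=\emptyset$. Otherwise we call it a *saddle*.

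### B. The Spiking Network

Neuron $i$ has input current $\mu_i$, potential $\nu_i$, spike train $\sigma_i$ and spike count $n_i(t)=\int_0^t\sigma_i$. It fires whenever $\nu_i$ reaches $1$, and

$$\frac{d}{dt}(\tau\mu)=b-\mu-W\sigma,\tag{2a}$$

$$\nu(t)=\nu(0)+\int_0^t\mu-t\lambda g'(a(t))-n(t),\qquad a(t)=\frac{n(t)}t.\tag{2b}$$

An *initial state* is a pair $(\nu(0),\mu(0))\in(-\infty,1)^N\times\mathbb R^N$. With constant $\tau$ and the *rest state* $(0,b)$, this is the system [1, (15)]. A lower clamp on the potential and a refractory period are also discussed in [1]. They do not appear in those defining equations, and we impose neither.

*Theorem 1 (as stated in [1, Theorem 2]):* Let $g$ be non-negative and subanalytic, with $g'$ continuous and non-negative and $-1/\lambda<g''<0$ on $(0,\infty)$. Then the average current $u(t)=t^{-1}\int_0^t\mu$ converges, and $a(t)$ converges to a critical point of (1).

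The argument in [1] replaces the network by a limiting LCA equation. We use neither that argument nor Theorem 1.

## III. A-SSR With Slow Synapses

### A. Choice of the Time Constant

We call a positive function $\tau\in C^1[0,\infty)$ *admissible* if

$$0\le t\dot\tau(t)\le\tau(t),\qquad \tau(t)/t\to0,$$

and we write $\tau_\infty=\lim_{t\to\infty}\tau(t)\in(0,\infty]$. Every constant is admissible, so the original network is included. So is $\tau(t)=\tau(0)\log(e+t)$, for which $\tau_\infty=\infty$.

### B. Choice of Non-Convex Penalties

We use the following version of the rules in [1].

- **Rule-1** $g\in C^2[0,\infty)$ and $g\ge0$.
- **Rule-2** $g'\ge0$.
- **Rule-3** $g''<0$ on $(0,\infty)$, and $\delta:=1+\lambda\inf g''>0$.

Subanalyticity is not required, but $g''$ must be continuous and stay away from $-1/\lambda$. The rules imply $g'>0$ and $\delta\le h'\le1$. They hold for $1-e^{-x}$, $\log(1+x)$ and $\arctan x$ with $\lambda=0.1$, which are the penalties tested in [1].

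### C. Convergence Analysis

*Theorem 2:* Let $\Phi$ have unit-norm columns, let $g$ satisfy Rules 1–3, and let $\tau$ be admissible.

**(a)** For every stimulus and initial state, (2) is defined for all time and $a(t)$ is bounded. If (1) has finitely many critical points, then $a(t)$ converges to one of them, $a^*$, and $u(t)\to b-Wa^*$. Finiteness holds for almost every stimulus, and for every stimulus if $g(x)=1-e^{-\gamma x}$.

**(b)** Each non-degenerate critical point $a^*$ has a threshold $\tau^*<\infty$ such that the following holds when $\tau_\infty>\tau^*$. Every trajectory converging to $a^*$ satisfies

$$|a(t)-a^*|=O(\tau(t)/t),$$

and its neurons outside $S$ fire finitely often. If $a^*$ is a saddle, the initial states of these trajectories form a Lebesgue null set. The threshold depends only on $\delta$, $|S|$, $\|H^{-1}\|$ and the smallest and largest nonzero entries of $a^*$.

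**(c)** For every $s$ outside a null set determined by $(\Phi,g,\lambda)$, there is $\tau_0(s)<\infty$ with the following property. If $\tau_\infty>\tau_0(s)$, then from almost every initial state $a(t)$ converges to a **strict local minimizer** of (1). The atoms in its support are linearly independent, so it has at most $M$ nonzero entries.

*Proof:* See Appendix A. □

The theorem adds three things to Theorem 1.

- *Solution Quality:* Under the conditions of (c), the limit is locally optimal and sparse. An arbitrarily small random perturbation of the rest state, drawn from a density, suffices. No noise is injected afterwards.
- *No Tuning:* If $\tau_\infty=\infty$, the condition in (c) always holds, so one network serves almost all stimuli.
- *System Stability:* Boundedness, which [1] obtains from the refractory period, follows from the dynamics themselves, even when $E$ is not coercive.

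We do not claim global optimality. Nor do we claim convergence for exceptional stimuli with infinitely many critical points.

## IV. Necessity of the Assumptions

### A. The Initial State

*Example 1:* Take $\Phi=[1\ \ 1]$, any $s>\lambda g'(0)$ and any admissible $\tau$. There are three critical points: one on each axis, and $(x,x)$ with $h(x)+x=s$. From the rest state the two neurons fire together forever, so Theorem 2(a) gives $a(t)\to(x,x)$. This point has $2>M$ nonzero entries, and its Hessian has the eigenvalue $\lambda g''(x)<0$.

### B. The Time Constant

With fast synapses, a random initial state does not suffice.

*Theorem 3:* For every $\bar\tau>0$ there exist a $4\times4$ unit-norm dictionary, a penalty satisfying Rules 1–3 and the hypotheses of Theorem 1, and nonempty open sets of stimuli and of initial states, with the following property. For all these data and every constant $\tau\le\bar\tau$, the firing rate converges to a non-degenerate saddle of (1).

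*Proof:* See Appendix B. □

To obtain $M<N$, add a fifth coordinate and two copies of its unit vector. The new neurons are uncoupled from the old ones and stay silent when their data are near zero.

## V. Conclusion

Whether A-SSR avoids saddles depends on its synaptic time constant. For generic stimuli and initial states, sufficiently slow synapses lead to a sparse strict local minimizer, while fast synapses can make a saddle attracting. We have not optimized the threshold, and its sharp value remains open.

## Appendix A: Proof of Theorem 2

Lemma 1 describes the critical points. Lemmas 2–4 prove convergence by means of a continuous interpolation of the spike counts. Lemma 5 shows that slow synapses make the firing regular, and Lemmas 6–7 exclude saddles.

*Lemma 1:* For almost every $s$, the critical points are finite in number and non-degenerate. For $g(x)=1-e^{-\gamma x}$, they are finite in number for every $s$.

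*Proof:* At a critical point, $a\cdot\nabla E(a)=0$ gives $|\Phi a|\le|s|$. The residual $r=s-\Phi a$ satisfies $\phi_i^Tr=\lambda g'(a_i)>0$ on the support $S$. Fix one such $r$ for each nonempty support that occurs. Every critical point $x$ with that support satisfies

$$\|x\|_1\min_{i\in S}\phi_i^Tr\le r^T\Phi x\le|r||s|.$$

So the critical set, which is closed, is compact.

Next we apply the usual Sard argument. Let $\psi=(\lambda g')^{-1}$ on the open interval $\lambda g'((0,\infty))$. At a critical point with support $S$,

$$s=\Gamma_S(r):=r+\sum_{i\in S}\phi_i\,\psi(\phi_i^Tr).$$

The map $\Gamma_S$ is $C^1$ on an open subset of $\mathbb R^M$. Its Jacobian determinant is $\det H/\det(\lambda\operatorname{diag}g''(a_S))$. Its critical values form a null set, as do the images of the hyperplanes $\{\phi_j^Tr=\lambda g'(0)\}$. For $s$ outside these finitely many null sets, every critical point is non-degenerate and hence isolated. Compactness gives finiteness.

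For the exponential penalty we use Ax's theorem [10]: if $y_1,\dots,y_p\in z\mathbb C[[z]]$, $p\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

Suppose that some support carries infinitely many critical points. By compactness and the curve selection lemma, the analytic set

$$\{x:\Phi_S^T\Phi_Sx+\lambda\gamma e^{-\gamma x}=b_S\}$$

contains a non-constant analytic arc $x(z)$. Choose a maximal $\mathbb Q$-independent family $y_1,\dots,y_p$ among the functions $-\gamma(x_i(z)-x_i(0))$. The equations make each $e^{y_j}$ an affine function of $y_1,\dots,y_p$. The transcendence degree is then at most $p$, a contradiction. □

Now put $U(t)=\nu(0)+\int_0^t\mu$ and $c=\nu(0)+\tau(0)\mu(0)$. Then (2) becomes

$$\tau\dot U+U=c+bt-Wn,\qquad \nu=U-t\,h(n/t).\tag{3}$$

Let $T_\lambda$ equal $h^{-1}$ on $[h(0),\infty)$ and $0$ below $h(0)$. As in Skorokhod's reflection, define

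$$m_i(t)=\sup_{0<r\le t}r\,T_\lambda\!\Big(\frac{U_i(r)-1}{r}\Big),$$

and set

$$q=m/t,\qquad v=t\dot q=\dot m-q,\qquad w=t\,h(q)+\mathbf 1-U,\qquad D=\operatorname{diag}h'(q).$$

*Lemma 2:* The network is defined for all time. The function $m$ is locally Lipschitz and nondecreasing, $0\le n_i-m_i\le1$, and $w\ge0$. Almost everywhere, $w_i\dot m_i=\dot w_i\dot m_i=0$ and

$$t\nabla E(q)+\tau h(q)=w+\tau\dot w-\tau Dv+\xi,\tag{4}$$

where $\xi=c-\mathbf 1-W(n-m)$ is bounded.

*Proof:* A spike lowers its own potential by at least $\delta$ and causes no jump in the others. Since $h(x)\ge x$, the firing condition gives $n_i(t)\le\sup_{r\le t}|U_i(r)|$. Gronwall's inequality in (3) then bounds $U$ and $n$ on bounded intervals, so spikes cannot accumulate.

The function under the supremum is locally Lipschitz and vanishes near $0$. It is at most $n_i(r)$ because $\nu_i(r)\le1$. At a spike it equals the preceding count. This proves the claims about $m$.

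Next, $h(T_\lambda(x))\ge x$ gives $w\ge0$. Where $w_i>0$, the function $m_i$ is locally constant. On $\{w_i=0\}$ we have $\dot w_i=0$ almost everywhere. Finally, (3) gives $t\nabla E(q)=w-\tau\dot U+\xi$, and the definition of $w$ gives $\dot U=h(q)+Dv-\dot w$. Together they yield (4). □

The next lemma is a continuous-time form of a theorem of Güntürk and Thao on relaxed projections [11]. We include a proof.

*Lemma 3:* For each finite family $(\phi_i)_{i\in I}$ of unit vectors there is a constant $C_I$ with the following property. If the functions $\rho_i\ge0$ are bounded and measurable and $\dot P=-\sum_{i\in I}\rho_i\phi_i\phi_i^TP+f$, then

$$\int_0^T\sum_{i\in I}\rho_i|\phi_i^TP|\le C_I\Big(\max_{i\in I}|\phi_i^TP(0)|+\int_0^T|f|\Big).$$

*Proof:* We use induction on $|I|$, with $C_\emptyset=0$. By superposition we may take $f=0$. We may also take $P$ in the span of the $\phi_i$, where $\max_i|\phi_i^TP|\ge\kappa|P|$ for some $\kappa\in(0,1]$. Note that

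$$\frac d{dt}|P|^2=-2\sum_i\rho_i(\phi_i^TP)^2.$$

Put $B=4+4\max_{J\subsetneq I}C_J$ and $\eta=(\kappa B^{-|I|})^2$. It suffices to bound the integral by $1$ when $|P(0)|=1$ and $|P(T)|^2\ge1-\eta$. The general case follows by rescaling and summing a geometric series.

Consider the intervals $(\epsilon,B\epsilon)$ with $\epsilon=\kappa B^{-l}$, $1\le l\le|I|$. The largest of the numbers $|\phi_i^TP(0)|$ lies in none of them, so one interval contains none of these numbers. For this $\epsilon$, let $J=\{i:|\phi_i^TP(0)|\le\epsilon\}\ne I$.

As long as $|P-P(0)|\le B\epsilon/2$, we have $|\phi_i^TP|\ge\epsilon$ for $i\notin J$. These indices contribute at most $\eta/(2\epsilon)\le\epsilon$ to the integral. Treating them as forcing, the induction hypothesis bounds the contribution of $J$ by $2C_J\epsilon$. The total is less than $B\epsilon/2$, and it also bounds $|P-P(0)|$. So the restriction persists up to $T$, and the total is at most $B\epsilon/2\le1$. □

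From now on we also use the synaptic time $\vartheta(t)=\int_0^tdr/\tau(r)$. A prime on a function of time denotes $d/d\vartheta=\tau\,d/dt$. Put $\ell=t/\tau$. Admissibility gives $\vartheta\to\infty$, $\ell\to\infty$, $0\le\ell'\le1$ and $\dot\tau\to0$.

*Lemma 4:* The function $q$ is bounded and $\nabla E(q)-w/t\to0$. If the critical set is finite, then $q$ converges to a critical point $a^*$ and $U/t\to b-Wa^*$.

*Proof: Boundedness.* Let $P=ts-\Phi m$. At almost every time with $\dot m_i>0$, (4) reads

$$\tau h'(q_i)\dot m_i+\tau\lambda\big(g'(q_i)-q_ig''(q_i)\big)+t\lambda g'(q_i)=\phi_i^TP+\xi_i.$$

Hence $\tau(0)\delta\,\dot m_i\le\phi_i^TP+|\xi_i|$ at these times. We can therefore write $\dot m_i=\rho_i\phi_i^TP+\pi_i$ almost everywhere, with $\rho_i,\pi_i\ge0$ bounded. Lemma 3, with $P(0)=0$ and $f=s-\Phi\pi$, gives $m(t)=O(t)$.

*Dissipation.* Let $\Psi(x)=\sum_i(x_i^2/2+\lambda g(x_i))$, so that $\nabla\Psi=h$. Define

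$$V=E(q)+\frac\tau t\Psi(q)+\frac{\tau}{t^3}\,w\cdot m\ \ge0.$$

Both $\tau/t$ and $\tau/t^3$ are nonincreasing. By Lemma 2,

$$\begin{aligned}t^2\dot V&\le\big(t\nabla E(q)+\tau h(q)\big)\cdot v+\tau\dot w\cdot q\\&=-w\cdot q-\tau v^TDv+\xi\cdot v\ \le\ -w\cdot q-\tfrac12\tau\delta|v|^2+O(1).\end{aligned}$$

Therefore

$$\int_1^\infty\frac{w\cdot q}{t}\,\frac{dt}t<\infty,\qquad\int^\infty|q'|^2\,d\vartheta<\infty.\tag{5}$$

Let $y=U/t-b+Wq$. By (3), $y'=-(1+1/\ell)y+Wq'+o(1)$, so (5) gives $y\to0$. Hence $\nabla E(q)-w/t=y-\mathbf 1/t\to0$.

*Convergence.* Fix $\epsilon>0$. By compactness and the last limit, $w\cdot q/t$ is bounded away from zero at all late times when $q$ is at distance at least $\epsilon$ from the critical set. By (5), these times have finite $dt/t$-measure.

Suppose that $q_j$ does not converge. Choose $\liminf q_j<\alpha<\beta<\limsup q_j$ so that $[\alpha,\beta]$ contains the $j$-th coordinate of no critical point. Then $q_j$ crosses $[\alpha,\beta]$ downwards infinitely often. Since $tq_j$ is nondecreasing, each crossing has $dt/t$-measure at least $\log(\beta/\alpha)$. This is a contradiction.

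So $q$ converges, and the same measure bound forces the limit to be critical. The last claim follows from $y\to0$. □

Now fix a non-degenerate critical point $a^*$. If $a(t)\to a^*$ and $j\notin S$, then $w_j/t\to\partial_jE(a^*)>0$. So $m_j$, and hence $n_j$, is eventually constant. This settles (b) when $S=\emptyset$, and we assume $S\ne\emptyset$ below.

In Lemmas 5 and 7, the constants $C$ and those in bounds involving $\epsilon$ depend only on the quantities listed in Theorem 2(b). Note that $\|W_{SS}\|\le|S|$. The time from which an estimate holds, and the constant in the convergence rate, may depend on the trajectory.

*Lemma 5:* Let $\epsilon>0$ be sufficiently small and $\tau_\infty>\epsilon^{-2}$. If $a(t)\to a^*$, then $|a(t)-a^*|=O(\tau/t)$. Moreover, eventually $w_S=0$ and $|\dot m_S-a_S^*|\le C\epsilon$ almost everywhere.

*Proof:* We work after the last spike outside $S$. Put $d=(c-\mathbf 1)_S-W_{SS^c}n_{S^c}$, restrict all other vectors to $S$, and define

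$$E_t(x)=E(x,0)+\Psi(x)/\ell-d\cdot x/t,\qquad\zeta=\ell\,\nabla E_t(q),\qquad\omega=w/\tau.$$

Then $\zeta=o(\ell)$ and $\omega=o(\ell)$. Since $\dot w=\omega'+\dot\tau\omega$ and $q'=v/\ell$, (4) and direct differentiation give

$$\zeta=(1+\dot\tau)\omega+\omega'-Dv+O(\epsilon^2),\qquad|\zeta'|\le C|v|+o(1).\tag{6}$$

The term $O(\epsilon^2)$ is $-W_{SS}(n-m)/\tau$.

By the implicit function theorem, $E_t$ has a stationary point $x_t=a^*+O(1/\ell)$ that is $C^1$ in $t$. Since $H$ is invertible, $|q-x_t|\le C|\zeta|/\ell$. Set

$$R=E_t(q)-E_t(x_t)+\frac{\tau}{t^3}\,w\cdot m,\qquad Y=\ell^2R.$$

Then $R\to0$ and $|Y|\le C(|\zeta|^2+|\omega|)$.

The explicit time dependence of $E_t$ contributes $O(|q-x_t|)=o(1)$ to $\ell^2R'$, because $\ell^2(1/\ell)'$ and $\ell^2(1/t)'$ are bounded. As in Lemma 4, at late times

$$\ell^2R'\le\zeta\cdot v+\dot w\cdot q+o(1)\le-C^{-1}(|\omega|+|v|^2)+C\epsilon^4.\tag{7}$$

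On the window $I_k=\{k\le\vartheta\le k+1\}$ define

$$G_k=\int_{I_k}(|\omega|+|v|^2)\,d\vartheta,\qquad X_k=\max_{I_k}(|\zeta|+|\omega|).$$

For large $k$,

$$X_k\le C\big(G_k+\sqrt{G_k}+\epsilon^2\big).\tag{8}$$

To see this, integrate the first relation in (6) against a fixed smooth bump translated into $I_k$, treating $\omega'$ by parts. This bounds a weighted mean of $\zeta$. The second relation bounds the oscillation of $\zeta$. The first relation then bounds $\int_{I_k}|\omega'|$, and hence $\max_{I_k}|\omega|$.

We have $Y'=\ell^2R'+2\ell'Y/\ell$. The last term is $o(X_k)$ on $I_k$, which is $o(G_k+\epsilon^4)$ by (8). So (7) gives a constant $C_1$ such that, for large $k$, both

$$Y(k+1)-Y(k)\quad\text{and}\quad\ell(k)^2\big(R(k+1)-R(k)\big)$$

are at most $C_1\epsilon^4-G_k/C_1$. The arguments here are synaptic times.

Call $I_k$ *quiet* if $G_k\le2C_1^2\epsilon^4$. On a quiet window, (8) gives $|Y|\le C\epsilon^2$. Across any other late window, $R$ decreases and $Y$ drops by at least $G_k/(2C_1)\ge C_1\epsilon^4$.

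If there were only finitely many quiet windows, $R(k)$ would eventually be negative and decreasing, contrary to $R\to0$. So there are infinitely many. Between two consecutive ones, $Y$ drops by at most $C\epsilon^2$ in total. Hence $G_k\le C\epsilon^2$ and $X_k\le C\epsilon$ for all large $k$. In particular $|q-x_t|\le C/\ell$, which gives the rate.

Where $\omega_j>0$ we have $v_j=-q_j$, so (6) gives $\omega_j'\le C\epsilon-\delta a_j^*/2$. For small $\epsilon$ this bound is negative, so $\omega_j$ reaches zero and stays there. Then (6) gives $|v|\le C\epsilon$, and $\dot m=q+v$ completes the proof. □

*Lemma 6:* Fix $c$, a time $T>0$ and a null set $Z\subset\mathbb R^N$. The values of $\nu(0)$ for which $U(T)\in Z$ form a null set.

*Proof:* Let $U^0$ solve $\tau\dot U^0+U^0=c+bt$ with $U^0(0)=0$, and write

$$U=U^0-Wn+e^{-\vartheta}\kappa.$$

The vector $\kappa$ starts at $\nu(0)$ and is constant between spikes. A spike of neuron $i$ at time $t$, with preceding counts $n$, satisfies

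$$\kappa_i=\chi_{i,n}(t):=e^{\vartheta(t)}\big[1+t\,h(n_i/t)-U_i^0(t)+(Wn)_i\big].$$

It adds $e^{\vartheta(t)}W_i$ to $\kappa$, where $W_i$ is the $i$-th column of $W$. Simultaneous spikes may be processed in any order.

The critical values of the $C^1$ functions $\chi_{i,n}$ form a null set. The set $\{\dot\chi_{i,n}\ne0\}$ is a countable union of intervals, and on each of them $t$ is a continuous function of $\kappa_i$. So, unless $\kappa_i$ is a critical value, the spike applies one of countably many maps

$$\kappa\mapsto\kappa+\varphi(\kappa_i)W_i.$$

Since $W_{ii}=0$, such a map translates each hyperplane $\{\kappa_i=\text{const}\}$ in its domain within itself. It therefore preserves Lebesgue measure.

Let $Z'$ consist of the vectors with a coordinate equal to a critical value, together with the sets $e^{\vartheta(T)}(Z-U^0(T)+Wn)$ for all $n$. This set is null. If $U(T)\in Z$, some finite composition of the above maps sends $\nu(0)$ into $Z'$. There are countably many such compositions. □

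*Lemma 7:* Let $a^*$ be a non-degenerate saddle, let $\epsilon$ be sufficiently small, and let $\tau_\infty>\epsilon^{-2}$. The initial states with $a(t)\to a^*$ form a null set.

*Proof:* Fix $c$. Group the trajectories converging to $a^*$ into countably many classes, indexed by the final counts $n_{S^c}$ and an integer $k_0$. We require that from $\vartheta=k_0$ on:

- the counts outside $S$ are final;
- $w_S=0$ and $|\dot m_S-a_S^*|\le C\epsilon$, as in Lemma 5;
- $\tau\ge\epsilon^{-2}$ and $\dot\tau\le\epsilon$;
- for $i\in S$, $h'$ stays within $\epsilon$ of $h'(a_i^*)$ between $q_i$ and $a_i^*$.

Take two trajectories in one class, and let $\Delta$ denote their difference, restricted to $S$. Put $z=\Delta U$ and $D_*=\operatorname{diag}h'(a_S^*)$. By (3) and $w_S=0$,

$$z'=-z-W_{SS}\Delta n,\qquad\Delta m_i=(1+O(\epsilon))f_i,\quad\text{where } f=D_*^{-1}z.\tag{9}$$

*Step 1: the rounding error is proportional to the distance.* Let $k\ge k_0$ and $F=\max_{I_k}|z|$. We claim that for every subinterval $J\subset I_k$,

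$$\Big|\int_J(\Delta n-f)\,d\vartheta\Big|\le C\epsilon F.\tag{10}$$

If $F\ge1/\epsilon$, this follows from $|\Delta n_i-\Delta m_i|\le1$. So let $F<1/\epsilon$, fix $i\in S$, and put $L=a_i^*\tau|_{\vartheta=k}\ge a_i^*\epsilon^{-2}$.

On $I_k$ the two functions $m_i,\tilde m_i$ have $\vartheta$-derivative $(1+O(\epsilon))L$. Extend them outside $I_k$ with slope $L$, and let $\vartheta_j,\tilde\vartheta_j$ be the times at which they equal the integer $j$. Then

$$\vartheta_{j+1}-\vartheta_j=\frac{1+O(\epsilon)}L,\qquad\tilde\vartheta_j-\vartheta_j=\frac{1+O(\epsilon)}L\,\Delta m_i(\vartheta_j).$$

By Lemma 2, $n_i=\lceil m_i\rceil$ almost everywhere on $I_k$, and likewise for the second trajectory. Hence

$$\Delta n_i=\sum_j\big(1_{\vartheta\ge\vartheta_j}-1_{\vartheta\ge\tilde\vartheta_j}\big).$$

This is a sum of signed pulses, each of width at most $CF/L$. At most $C(L+F+1)$ of them meet $I_k$, so $\int_{I_k}|\Delta n_i|\le CF$. By (9), the total variation of $f$ on $I_k$ is at most $CF$.

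At most $C(1+F)$ pulses contain an endpoint of $J$. Therefore

$$\int_J\Delta n_i=\sum_{\vartheta_j\in J}(1+O(\epsilon))f_i(\vartheta_j)(\vartheta_{j+1}-\vartheta_j)+O\Big(\frac{F(1+F)}L\Big).$$

By the variation bound, this Riemann sum differs from $\int_Jf_i$ by at most $C\epsilon F+CF/L$. Since $(1+F)/L\le C\epsilon$, (10) follows.

*Step 2: an invariant cone.* This is the classical Hadamard–Perron argument. Put $x=D_*^{-1/2}z$ and $\hat H=D_*^{-1/2}HD_*^{-1/2}$. By (9),

$$x'=-\hat Hx-D_*^{-1/2}W_{SS}(\Delta n-f).$$

Variation of constants, integration by parts and (10) give $x(k+r)=e^{-r\hat H}x(k)+O(\epsilon F)$ for $0\le r\le1$. For small $\epsilon$ it follows that $F\le C|x(k)|$, and so

$$x(k+1)=e^{-\hat H}x(k)+O(\epsilon|x(k)|).$$

The eigenvalues of the symmetric matrix $\hat H$ have modulus at least $\gamma_0=1/\|H^{-1}\|$, and at least one is negative. Split $x=x_++x_-$ along its positive and negative eigenspaces. If $|x_-(k)|>|x_+(k)|$, then

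$$|x_-(k+1)|\ge(e^{\gamma_0}-C\epsilon)|x_-(k)|,\qquad|x_+(k+1)|\le(e^{-\gamma_0}+C\epsilon)|x_-(k)|.$$

For small $\epsilon$ the inequality $|x_-|>|x_+|$ persists, and $z$ grows exponentially in $\vartheta$. This is impossible, because $z=O(t)$ and $(\log t)'=1/\ell\to0$.

*Step 3: measure zero.* Every pair in the class thus satisfies $|x_-(k_0)|\le|x_+(k_0)|$. So at $\vartheta=k_0$ the vectors $D_*^{-1/2}U_S$ of the class lie on a Lipschitz graph over a proper subspace, and the vectors $U$ lie in a null set. Lemma 6 and a countable union show that the corresponding $\nu(0)$ form a null set for each $c$.

The spike times are Borel functions of the initial state, so the set in the lemma is Borel. Fubini's theorem in the linear coordinates $(\nu(0),c)$ finishes the proof. □

Part (a) of Theorem 2 follows from Lemmas 1, 2 and 4. Part (b) follows from Lemmas 5 and 7, with $\tau^*=\epsilon^{-2}$.

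For (c), take $s$ as in the first statement of Lemma 1, and let $\tau_0(s)$ be the largest $\tau^*$ over its finitely many critical points. By (a) and (b), almost every trajectory converges to a non-degenerate critical point that is not a saddle. This point is a strict local minimizer, and $\Phi_S^T\Phi_S=H-\lambda\operatorname{diag}g''(a_S^*)\succ0$ gives linear independence. □

## Appendix B: Proof of Theorem 3

We build an inhibitory network in which neurons 1, 2 and 3 fire bursts in turn, after which neuron 4 fires once and restarts the cycle.

Replacing $(g(x),s,\mu(0),\tau)$ by $(g(\kappa x)/\kappa^2,s/\kappa,\mu(0)/\kappa,\kappa\tau)$ only rescales time in (3) and preserves the rules. It therefore suffices to treat $\tau\le\varepsilon^2$ for one small $\varepsilon>0$. Implied constants below are independent of $\varepsilon$ and $\tau$.

*Step 1: the instance.* Let

$$K=\begin{pmatrix}621&561&405&15\\561&501&401&139\\405&401&400&396\\15&139&396&1052\end{pmatrix},\qquad A=\begin{pmatrix}60&60&4\\156&100&1\\390&262&4\end{pmatrix}.$$

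The differences of consecutive rows of $K$ form the matrix $[A,\,-A\mathbf 1]$. Since $\det A=1728$ and $K\mathbf 1=1602\cdot\mathbf 1$, the matrix $K$ is invertible. It is indefinite, because $621\cdot501-561^2=-3600$.

Put $\lambda=1$, $\varrho=10^{-4}$, $d_j=\varepsilon/\sqrt{K_{jj}}$ for $j\le3$, $d_4=1$, and $H_{ij}=\varrho d_id_jK_{ij}$. Let $W$ be the off-diagonal part of $H$. Then $I+W\succ0$, so it is the Gram matrix of an invertible $\Phi$ with unit-norm columns.

Let $R=\varepsilon^{-2}$ and $h(0)=R$. Let $h'$ equal $H_{44}$ on $[0,1]$, equal $\varrho\varepsilon^2$ on $[2,R]$, and interpolate linearly in between. Set $g(0)=0$ and $g'(x)=h(x)-x$ on $[0,R]$. Beyond $R$, let $g'(x)=\alpha_1/(x-R+\alpha_2)$, with $\alpha_1,\alpha_2>0$ chosen to match the value and the slope. This penalty is piecewise analytic and satisfies all the required rules.

Let $h_i$ be the affine function agreeing with $h$ on $[2,R]$ for $i\le3$, and on $[0,1]$ for $i=4$. Then $h_i'=H_{ii}$, $h_i\ge h$ on $[0,R]$, and $h_i(0)\le h(0)+1$. Parametrize the data by

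$$b_i=h_i(0)+\varrho d_i\beta_i,\qquad1-\nu_i(0)=\varrho d_i\beta_i\theta_i(0),$$

and impose the open conditions

$$|\beta_i-1|<\varepsilon,\qquad|\theta(0)-(100,160,416,1072)|<\varepsilon,\qquad|\mu_i(0)-b_i|<\varrho d_i\varepsilon.$$

*Step 2: the firing rule.* All couplings are inhibitory, so $\mu_i\le h_i(0)+2\varrho d_i$. A spike of neuron $i$ at time $t$, with preceding count $n_i$, therefore requires

$$\varrho d_i\beta_i\theta_i(0)+t\,h(n_i/t)\le t\big(h_i(0)+2\varrho d_i\big).$$

For $i=4$ this gives $t\ge500$ and $n_4/t\le2/1052$, so $a_4<1$ at all times. For $i\le3$ it gives $1/t=O(1/\varepsilon)$ and $n_i/t=O(1/\varepsilon)$, so $a_i<R$ at all times.

Let $t_{j,l}$ be the spike times of neuron $j$, and define

$$\theta_i(t)=\theta_i(0)+\beta_i^{-1}\sum_jK_{ij}d_jn_j(t),\qquad r_j(t)=\sum_{t_{j,l}\le t}e^{-(t-t_{j,l})/\tau}.$$

Integrating (2a) yields

$$0\le\psi_i:=\frac{1-U_i+t\,h_i(a_i)}{\varrho d_i\beta_i}=\theta_i-t-\beta_i^{-1}\sum_{j\ne i}K_{ij}d_jr_j+O(\varepsilon).\tag{11}$$

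In particular $\theta_i\ge t-O(\varepsilon)$, so firing never stops. We process simultaneous spikes in any order.

Call a spike of neuron $i\le3$ *early* if $a_i<2$ just before it. Up to time $10^4$ there are $O(1)$ early spikes. We work until the first early spike after that time, and show in Step 4 that there is none.

Every other spike occurs at $\psi_i=0$ and raises $\psi_i$ by at least $19\varepsilon$, while $\psi_i$ decreases at speed at most $3$. So the non-early spikes of a neuron are more than $\varepsilon$ apart. As $\tau\le\varepsilon^2$, all $r_j$ are $O(1)$. Also $r_4=O(\varepsilon)$, except within time $\varepsilon$ after a spike of neuron 4.

Let the spikes of neuron 4 divide time into *cycles*. By (11), each spike of neuron 4, and all but $O(1)$ of the other spikes in each cycle, is fired by a neuron $i$ with

$$\theta_i\le\min_j\theta_j+C\varepsilon.\tag{12}$$

*Step 3: the cycle is attracting.* Put $z=(\theta_1-\theta_2,\theta_2-\theta_3,\theta_3-\theta_4)$. A spike of neuron $j\le3$ adds $d_j(A_j+O(\varepsilon))$ to $z$, where $A_j$ is the $j$-th column of $A$. A spike of neuron 4 adds $-A\mathbf 1+O(\varepsilon)$.

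All entries of $A$ are positive. So, until neuron 4 fires, every $z_j$ increases and spends only $O(1)$ spikes in the strip $|z_j|\le C\varepsilon$. Rule (12) blocks neuron $j+1$ when $z_j<-C\varepsilon$, and it blocks neuron $j$ when $z_j>C\varepsilon$.

Let $L$ be the lower triangular part of $A$, including the diagonal. Then $z(0)=-L\mathbf 1+O(\varepsilon)$. Adding $A_1,A_2,A_3$ in turn to $-L\mathbf 1$ gives

$$(-60,-256,-656)\to(0,-100,-266)\to(60,0,-4)\to(64,1,0).$$

Consider a cycle that starts at a point $z$ in a small fixed neighbourhood of $-L\mathbf 1$. Apart from $O(1)$ spikes of neurons 1–3, it runs as follows. Neuron 1 fires until $z_1$ reaches its strip, then neuron 2 until $z_2$ does, then neuron 3 until $z_3$ does. Then neuron 4 fires.

Let $x_j$ be $d_j$ times the number of spikes of neuron $j\le3$ in this cycle. The description gives $z+Lx=O(\varepsilon)$. The next cycle starts at $z^+=z+Ax-A\mathbf 1+O(\varepsilon)$, that is,

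$$z^++L\mathbf 1=(I-AL^{-1})(z+L\mathbf 1)+O(\varepsilon).$$

The eigenvalues of $I-AL^{-1}$ are the roots of

$$\det(\zeta L+A-L)=24\,\zeta\,(1000\zeta^2-1903\zeta+975).$$

They are $0$ and a conjugate pair of modulus $\sqrt{0.975}<1$. So this matrix is a contraction in a suitable norm. For small $\varepsilon$, every cycle therefore starts in a small fixed ball around $-L\mathbf 1$, and $x$ stays close to $\mathbf 1$.

*Step 4: the limit.* Each cycle raises $\theta_1$ by at most $1700$. Each completed cycle contains at least $1/(2d_j)$ spikes of neuron $j\le3$. Since $\theta_1\ge t-1$, at least $t/4000$ cycles are complete at any time $t\ge10^4$. Hence $a_j(t)\ge1/(8000d_j)>2$. So no early spike occurs after time $10^4$, and Steps 2–3 hold forever.

The vector $z$ is bounded, $\theta$ changes by $O(1)$ per cycle, and $\theta_4=t+O(\varepsilon)$ just before each spike of neuron 4. Together with $\theta_i\ge t-O(\varepsilon)$, this gives $\theta(t)=t\mathbf 1+O(1)$. Thus $a(t)\to a^*$, where

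$$(Ha^*)_i=\varrho d_i\beta_i,\qquad d_ja_j^*=\frac1{1602}+O(\varepsilon).$$

In particular $a_j^*\in(2,R)$ for $j\le3$ and $a_4^*\in(0,1)$. Near $a^*$ we therefore have $\partial_iE(a)=(Ha)_i-\varrho d_i\beta_i$. So $a^*$ is a critical point with full support, and its Hessian $H$ is invertible and indefinite. □

## References

[1] X. Zhang, L. Yu, G. Zheng, and Y. C. Eldar, "Spiking sparse recovery with non-convex penalties," *IEEE Trans. Signal Process.*, vol. 70, pp. 6272–6285, 2022.

[2] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, vol. 20, no. 10, pp. 2526–2563, 2008.

[3] S. Shapero, M. Zhu, J. Hasler, and C. Rozell, "Optimal sparse approximation with integrate and fire neurons," *Int. J. Neural Syst.*, vol. 24, no. 5, Art. no. 1440001, 2014.

[4] P. T. P. Tang, T.-H. Lin, and M. Davies, "Sparse coding by spiking neural networks: Convergence theory and computational results," arXiv:1705.05475, 2017.

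[5] C.-N. Chou, K.-M. Chung, and C.-J. Lu, "On the algorithmic power of spiking neural networks," arXiv:1803.10375, 2018.

[6] X. Du, Z. K. Tian, S. Li, and D. Zhou, "A generalized spiking locally competitive algorithm for multiple optimization problems," *Neurocomputing*, vol. 624, Art. no. 129392, 2025.

[7] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. Learn. Theory*, 2016, pp. 1246–1257.

[8] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," arXiv:1707.06465, 2017.

[9] B. Ermentrout, "Reduction of conductance-based models with slow synapses to neural nets," *Neural Comput.*, vol. 6, no. 4, pp. 679–695, 1994.

[10] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, no. 2, pp. 252–268, 1971.

[11] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.
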